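\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{inftheorem}{Informal Theorem}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\TG}{\mathcal{TG}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\paragr}[1]{\medskip\noindent\textbf{#1}}

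\title{Large Blocks Do Not Replace the Central Ranking:\\
Lower Bounds for the Mallows Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Busa-Fekete, Fotakis, Sz\"or\'enyi and Zampetakis (2019) introduced the Mallows
Block Model for rankings of $m$ alternatives. They showed that, if the central
ranking is known, $n$ samples determine the $d$ spread parameters within error
$\tilde O(\sqrt{d/(nm^\star)})$, where $m^\star$ is the size of the smallest
block. If the central ranking is unknown, their estimator first recovers it
exactly. For one block this step can be skipped, because two samples can be
compared with each other.

We prove that for two or more blocks skipping it saves almost nothing. For
explicit balanced partitions, every estimator has error
$\Omega(\sqrt{d/n}/\log^5 m)$, even if it is told the central position of each
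alternative up to $O(\log^3 m)$. So the whole gain of $\sqrt{m^\star}$ is lost,
up to logarithms. When the spread parameters are at most $1-\gamma$ and
$\eps\le\gamma\sqrt d/8$, we determine the sample complexity of estimating them
within $\eps$ for these partitions. It is
$\tilde\Theta(d/(m^\star\eps^2)+1/\gamma^2)$, and the second term is the cost of
exact recovery. Without a bound on the spread parameters, constant accuracy for
three equal blocks requires $\Omega(\sqrt m)$ samples, although one sample
suffices when the central ranking is known.

The main tool is a random permutation with polylogarithmic displacements that no
weak local interaction can distinguish from its shift by one.
\end{abstract}

\section{Introduction}\label{sec:intro}

The model of \citet{Mal57} describes a random ranking of $m$ alternatives by a
\emph{central ranking} $\pi_0$ and a \emph{spread parameter} $\phi\in[0,1]$. Its
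generalization \citep{FV86,DPR04} has a spread parameter for each position of
$\pi_0$. Between the two lies the \emph{Mallows Block Model} of \citet{BFSZ19},
where the positions are partitioned into $d$ known blocks and each block has one
parameter. A long ranking then contains many observations of each parameter.
Busa-Fekete et al.\ prove that, given $\pi_0$, a single sample yields the vector
$\bphi$ of spread parameters within $\ell_2$ error $\tilde O(\sqrt{d/m^\star})$,
where $m^\star$ is the smallest block size.

When $\pi_0$ is not given, they pay an additive term in the sample complexity to
recover it exactly. This term does not decrease with $m^\star$, and it grows as
the parameters approach $1$. If only $\bphi$ is wanted, the payment looks
avoidable. The central ranking is then a nuisance parameter, like the means in
the problem of \citet{NS48}, and the permutation that takes one sample to another
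has a law that does not involve it. Indeed, for one block two samples give a rate
of $m^{-1/2}$ (Section~\ref{sec:warmup}). One would expect a few samples to do the
same for two large blocks.

We show that they do not. For simple periodic partitions, estimating the spread
parameters takes, up to logarithmic factors, as many samples as recovering the
entire central ranking.

\subsection{Results and Techniques}\label{sec:results}

\noindent\textbf{Lower Bound for Parameter Estimation.}
Let $\bC=\{C_1,C_2\}$ be the partition of the positions into
\begin{equation}\label{eq:C}
  C_1=\{j\in[m]: j\equiv 0,1 \bmod 4\},\qquad
  C_2=\{j\in[m]: j\equiv 2,3 \bmod 4\}.
\end{equation}
Our main result applies to $\bC$ and to all its refinements. These include the
residue classes modulo any multiple of $4$, and partitions into $d$ blocks of size
$\Theta(m/d)$ for every $2\le d\le m$. The formal statements are
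Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}.

\begin{inftheorem}
For every refinement of $\bC$ with $d$ blocks and every $n$, any estimator of
$\bphi$ from $n$ samples has worst-case $\ell_2$ error
$\Omega(\sqrt{d/n}/\log^5m)$ when the central ranking is unknown.
\end{inftheorem}

Up to the logarithm, this is the rate for blocks of constant size. For $d=2$ and
any fixed $n$, the error $O(m^{-1/2})$ deteriorates to $\Omega(1/\log^5m)$. The
bound persists if every central position is revealed up to $O(\log^3m)$, so the
single-sample theorem of \citet{BFSZ19} does not tolerate even such small errors
in $\pi_0$. The construction also gives a lower bound for their question about
recovering the block structure, in the case of unknown $\pi_0$
(Corollary~\ref{cor:blocks}).

\paragr{Tight Sample Complexity.}
The hard instance has parameters $1-\gamma$ and $1-2\gamma$, and it stays hard
until $n$ is nearly $1/\gamma^2$. Slightly more samples reveal the central
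ranking. This gives the following, stated formally as Theorem~\ref{thm:tight}.

\begin{inftheorem}
For balanced refinements of $\bC$ and $\eps\le\gamma\sqrt d/8$, estimating
$\bphi\in[0,1-\gamma]^d$ within $\eps$ takes
$\tilde\Theta\big(\frac{d}{m^\star\eps^2}+\frac1{\gamma^2}\big)$ samples.
\end{inftheorem}

So the two-stage plan of Busa-Fekete et al.\ is optimal in this range. Their
additive term needs a correction, since it is stated as $\gamma^{-1}\log m$
\citep[Section~5.1]{BFSZ19}. It is elementary that recovering $\pi_0$ requires
$\Omega(\gamma^{-2})$ samples: swap two adjacent alternatives. Our result is that
nearly as many are required when $\pi_0$ is not asked for.

\paragr{Constant Accuracy.}
The errors above are small, because all the parameters are close to $1$. If some
of them may equal $1$, even coarse estimates are expensive
(Theorem~\ref{thm:sqrt}).

\begin{inftheorem}
For an explicit partition into three equal blocks, estimating $\bphi\in[0,1]^3$
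within $1/2$ requires $\Omega(\sqrt m)$ samples when the central ranking is
unknown.
\end{inftheorem}

\paragr{Techniques.}
For the main result we compare two hypotheses that exchange the parameters of
$C_1$ and $C_2$. One passes between them by swapping the alternatives in positions
$2t-1$ and $2t$, together with their parameters, for every $t$. A single swap
changes the distribution by only $O(\gamma)$, but there are $m/2$ swaps and an
estimator can average over them. We must therefore randomize the central ranking
so well that each position carries less than $1/m$ information. For
$\gamma=1/\mathrm{polylog}(m)$, this is smaller than every power of $\gamma$.

The key fact is that exchanging $C_1$ and $C_2$ also amounts to shifting the
pattern by one pair of positions. We group the alternatives in couples and let a
random permutation $\tau$ assign couples to pairs of positions. Up to boundary
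terms, the two likelihoods become $\E e^{H(\tau)}$ and $\E e^{H(\tau+1)}$ for one
function $H$ determined by the data. In Section~\ref{sec:hide} we construct $\tau$
so that the relative order and the parities of any $O(\log m)$ of its values have
almost the same law after a shift. A cumulant expansion then shows that the two
expectations nearly agree, provided that the local terms of $H$ are small. As they
first appear, these terms can be of order $n\gamma$. A summation by parts reduces
them to $\tilde O(\sqrt n\,\gamma)$, which gives the threshold $1/\gamma^2$.

\paragr{Open Problems.}
We have not optimized the logarithms, and Theorem~\ref{thm:main} is informative
only for $\gamma\le\log^{-5}m$. We do not know the exact rate in $m$ for a fixed
number of samples. We also have no matching bounds for $\eps\gg\gamma\sqrt d$. In
particular, do $\tilde O(\sqrt m)$ samples give constant accuracy for a constant
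number of equal blocks? Finally, our bounds concern particular partitions, and it
would be interesting to characterize the hard ones.

\subsection{Related work}\label{sec:related}

The closest work is that of \citet{BFSZ19}. It builds on \citet{Muk16}, who
proved consistency from one sample with a known central ranking, and on
\citet{CPS16}, who recover the central ranking of a Mallows model with fixed
$\phi$ from $\Theta(\log m)$ samples. For unknown $\pi_0$, \citet{Tang19} shows
that the maximum likelihood estimate of the dispersion is biased, and
\citet{AA25} prove asymptotic normality as $n\to\infty$ for other distances.
\citet{BFZ21} compare two samples in order to test uniformity. \citet{MW22}
determine the sample complexity of learning the central rankings of a mixture as
$\phi\to1$ with $m$ fixed. The earlier lower bounds that we know for the block
model either require the learner to find $\pi_0$ or the whole distribution, or
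remain valid when $\pi_0$ is known. For the spread parameters, a bound of the
second kind cannot exceed $O(d/(m^\star\eps^2))$. Ours is larger by a factor of up
to $m^\star/\log^{10}m$.

Comparing two mixtures by matching moments is a standard method \citep{LNS99}.
\citet{BNR20} use it for a latent cyclic shift. Truncating the Taylor series of a
log-partition function at logarithmic order is the method of \citet{Bar16}, and we
control the truncation with a cumulant bound of \citet{FMN16}. \citet{EGV25} use
cumulants under a permutation prior to bound low-degree algorithms, whereas our
bounds apply to all estimators. The idea of hiding a periodic structure by random
displacements also appears in the study of perturbed lattices \citep{KKT20}.

\section{Preliminaries and Notation}\label{sec:prelim}

Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote
positive absolute constants, and $\tilde O$ and $\tilde\Theta$ hide powers of
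$\log m$. For an integer vector $x$ and $s\in\Z$, the vector $x+s$ is obtained by
adding $s$ to every coordinate. We write $a\prec_\pi b$ if the ranking $\pi$ puts
$a$ before $b$. The \emph{truncated geometric distribution} $\TG(\phi,j-1)$ gives
mass $\phi^t/Z_j(\phi)$ to $t\in\{0,\dots,j-1\}$, where
$Z_j(\phi)=1+\phi+\dots+\phi^{j-1}$ and $0^0=1$.

\subsection{Ranking Distributions}

\noindent\textbf{Generalized Mallows Model.}
Let $\pi_0$ list the alternatives as $a_1,\dots,a_m$, and let position $j$ have
parameter $\phi_{(j)}\in[0,1]$. The model is
\begin{equation}\label{eq:model}
  \cP(\pi)=\prod_{j=1}^m\frac{\phi_{(j)}^{V_j}}{Z_j(\phi_{(j)})},
  \qquad V_j=\#\{i<j: a_j\prec_\pi a_i\}.
\end{equation}
Equivalently, draw $V_j\sim\TG(\phi_{(j)},j-1)$ independently and insert
$a_1,a_2,\dots$ in turn, placing $a_j$ so that exactly $V_j$ of the alternatives
already present follow it \citep{DPR04}. We use two consequences.
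\begin{enumerate}
\item[(F1)] The restriction of $\pi$ to $a_1,\dots,a_j$ follows the model with the
first $j$ parameters, and $V_j$ is independent of the restriction to
$a_1,\dots,a_{j-1}$.
\item[(F2)] For $i<j$, the relative order of $a_i$ and $a_j$ is a function of
$V_i,\dots,V_j$. Indeed, the number of alternatives after $a_i$ starts at $V_i$,
and $a_t$ lands after $a_i$ exactly when $V_t$ is at most the current value of
this number.
\end{enumerate}
If $a=a_j$ and $\phi_{(j)}>0$, we call $\beta_a=-\log\phi_{(j)}$ the \emph{rate}
of $a$. When all rates are finite,
\begin{equation}\label{eq:weights}
  \cP(\pi)\propto\exp\Big(-\sum_{a\prec_{\pi_0}b}\beta_b\,\one\{b\prec_\pi a\}\Big).
\end{equation}

\paragr{Mallows Block Model.}
Given a partition $\bB=\{B_1,\dots,B_d\}$ of $[m]$ and $\bphi\in[0,1]^d$, the
distribution $\cP_{\bphi,\pi_0,\bB}$ is \eqref{eq:model} with $\phi_{(j)}=\phi_i$
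for $j\in B_i$. We put $m^\star=\min_i|B_i|$. The \emph{sample complexity}
$n^\star(\bB,\gamma,\eps)$ is the least $n$ for which some estimator achieves
$\|\hat\bphi-\bphi\|_2\le\eps$ with probability at least $2/3$, for all $\pi_0$
and all $\bphi\in[0,1-\gamma]^d$.

Blocks are thus sets of central positions. \citet{BFSZ19} write $V_j$ in terms of
the names of the alternatives. This agrees with \eqref{eq:model} when $\pi_0$ is
the identity. For general $\pi_0$, the indexing in \eqref{eq:model} is what makes
their product formula and the law $V_j\sim\TG(\phi_i,j-1)$ valid. Our lower bounds
use this indexing. They do not apply to the different problem in which the learner
is told which named alternatives have parameter $\phi_i$.

\subsection{Le Cam's Method and Cumulants}

Let $\cQ_0$ and $\cQ_1$ be mixtures over $\pi_0$ of the laws of $n$ samples with
spread vectors $\bphi^0$ and $\bphi^1$. By Le Cam's method \citep{Yu97}, every
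estimator errs by at least $\|\bphi^0-\bphi^1\|_2/2$ with probability at least
$(1-\TV(\cQ_0,\cQ_1))/2$ under some component of one of the mixtures.

The cumulants $\kappa_r(X)$ of a bounded random variable are defined by
$\log\E e^{zX}=\sum_{r\ge1}\kappa_r(X)z^r/r!$ near $z=0$. If
$X=\sum_\alpha Y_\alpha$, then $\kappa_r(X)$ is the sum over all tuples
$(\alpha_1,\dots,\alpha_r)$ of the joint cumulants
\begin{equation}\label{eq:joint}
  \kappa(Y_{\alpha_1},\dots,Y_{\alpha_r})
  =\sum_{\Pi}(-1)^{|\Pi|-1}(|\Pi|-1)!\prod_{S\in\Pi}\E\prod_{l\in S}Y_{\alpha_l},
\end{equation}
where $\Pi$ ranges over the set partitions of $[r]$. A joint cumulant vanishes if
its arguments split into two nonempty independent groups. A graph on the indices
$\alpha$ is a \emph{dependency graph} if any two disjoint sets of indices with no
edge between them give independent families.

\begin{theorem}[{\citealp[Theorem 9.1.7]{FMN16}}]\label{thm:fmn}
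Let $X$ be a sum of $\nu$ random variables with values in $[-A,A]$ that have a
dependency graph of maximum degree at most $D-1$. Then
$|\kappa_r(X)|\le\nu\,(2D)^{r-1}r^{r-2}A^r$ for all $r\ge1$.
\end{theorem}

\section{A Random Permutation that Hides Parity}\label{sec:hide}

This section contains our main tool, which does not refer to rankings. We identify
a permutation $\tau$ of $[N]$ with the vector $(\tau(1),\dots,\tau(N))$.

\begin{theorem}\label{thm:hide}
For every sufficiently large $N$ there are a positive integer
$R=O((\log N\log\log N)^2)$ and a random permutation $\tau$ of $[N]$, with
$|\tau(i)-i|\le R$ for all $i$, such that the following holds. Let
\[
  H(x)=\sum_{1\le i\le j\le\min\{N,\,i+2R\}}g_{ij}(x_i,x_j),\qquad x\in\Z^N,
\]
where each $g_{ij}:\Z^2\to[-A,A]$ satisfies $g_{ij}(y+2,z+2)=g_{ij}(y,z)$. If
$AR^2\le1/300$, then
\[
  \big|\log\E e^{H(\tau)}-\log\E e^{H(\tau+1)}\big|\le60AR^2+3/N.
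\]
\end{theorem}

The trivial bound is of order $ARN$. It is important that one $\tau$ works for all
$H$, since our $H$ will depend on the samples.

\paragr{Construction.}
Put
\[
  k=\lceil3\log_2N\rceil,\quad p=\frac1{8k},\quad W=\lceil16k\log(16k)\rceil,
  \quad K=\lceil k\log_2(2k)\rceil,\quad R=KW.
\]
A \emph{layer} is the following random permutation $\rho$ of $\Z$. Each site $t$
independently receives a Bernoulli$(p)$ bit and a uniform key in $[0,1]$. If the
bit is $1$, we cut $\Z$ between $t$ and $t+1$. The cuts divide $\Z$ into cells.
Each cell with at most $W$ sites is sorted by key, and longer cells are left fixed.
Then $|\rho(t)-t|\le W$, and $\rho(t)$ depends only on the variables at sites in
$[t-W,t+W]$.

Let $\tilde\tau$ be the composition of $K$ independent layers. Then
$|\tilde\tau(i)-i|\le R$, and $\tilde\tau(i)$ depends only on the variables of the
$K$ layers at sites in $[i-R,i+R]$. Define $\tau$ from the same variables after
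setting the bits at sites $0$ and $N$ to $1$ in every layer. It permutes $[N]$, its
displacements are at most $R$, and
\begin{equation}\label{eq:agree}
  \tau(i)=\tilde\tau(i)\qquad\text{for }R<i<N-R.
\end{equation}

\begin{lemma}\label{lem:layer}
Let $x$ be a tuple of $q\le2k$ distinct integers, and let $F$ be a bounded function
on such tuples with $F(y+2)=F(y)$. With permutations applied coordinatewise,
\[
  \big|\E F(\tilde\tau(x))-\E F(\tilde\tau(x)+1)\big|\le2^{1-K}\|F\|_\infty .
\]
\end{lemma}

\begin{proof}
We first show that for one layer, and every $x$, the laws of $\rho(x)$ and
$\rho(x)+1$ are within total variation distance $1/2$. Let $I_l$ be the cell of
$x_l$. Condition on the cuts, and suppose that all the $I_l$ have at most $W$
sites. Then $\rho(x)$ is uniform on the set $\Omega$ of tuples $y$ of distinct
integers with $y_l\in I_l$, and $\rho(x)+1$ is uniform on $\Omega+1$. The distance
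between these laws is the probability that $\rho(x)+1\notin\Omega$. This requires
some $\rho(x_l)$ to be the last site of $I_l$, so it is at most $\sum_l1/|I_l|$.

We have $\Prob(|I_l|=t)=tp^2(1-p)^{t-1}$. Hence $\E[1/|I_l|]=p$ and
\[
  \Prob(|I_l|>W)=(1+Wp)(1-p)^W\le2e^{-Wp/2}\le p.
\]
Averaging over the cuts bounds the distance by $2pq\le1/2$.

Call a bounded function $G$ \emph{odd} if $G(y+1)=-G(y)$, and let
$(TG)(y)=\E G(\rho(y))$. Since $\rho(y+1)$ has the law of $\rho(y)+1$, the operator
$T$ preserves odd functions. For odd $G$, the bound just proved gives
\[
  2|(TG)(y)|=\big|\E G(\rho(y))-\E G(\rho(y)+1)\big|\le\|G\|_\infty .
\]
Therefore $|\E G(\tilde\tau(x))|=|(T^KG)(x)|\le2^{-K}\|G\|_\infty$. Apply this to
the odd function $G(y)=F(y)-F(y+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hide}]
By \eqref{eq:agree}, $\tau$ and $\tilde\tau$ differ on at most $2R+1$ indices of
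$[N]$, and each index occurs in at most $4R+1$ terms of $H$. So for $s\in\{0,1\}$
the variable $X^s=H(\tilde\tau|_{[N]}+s)$ satisfies $|H(\tau+s)-X^s|\le30AR^2$. It
remains to prove that $|\log\E e^{X^0}-\log\E e^{X^1}|\le3/N$.

Write $X^s=\sum_\alpha Y^s_\alpha$, where $\alpha=(i,j)$ and
$Y^s_\alpha=g_{ij}(\tilde\tau(i)+s,\tilde\tau(j)+s)$. There are $\nu\le N^2$
terms, and the term $(i,j)$ depends only on sites in $[i-R,i+3R]$. Joining $(i,j)$
to $(i',j')$ when $|i-i'|\le4R$ therefore gives a dependency graph for both values
of $s$. Its closed neighborhoods have at most $(8R+1)(2R+1)\le D:=27R^2$ vertices,
and our hypothesis gives $eDA\le1/4$.

By Theorem~\ref{thm:fmn} and $r^r/r!\le e^r$,
\begin{equation}\label{eq:tail}
  |\kappa_r(X^s)|/r!\le\nu(2eDA)^r\le\nu\,2^{-r}.
\end{equation}
The cumulant series thus converges for $|z|<2$. Its exponential agrees with the
entire function $\E e^{zX^s}$ near $0$, and hence on this disc. In particular,
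$\log\E e^{X^s}=\sum_r\kappa_r(X^s)/r!$.

Now let $r\le k$. A product of $t\le r$ of the functions $g_{ij}$ involves at most
$2k$ coordinates, so by Lemma~\ref{lem:layer} its expectations for $s=0$ and $s=1$
differ by at most $2^{1-K}A^t$. Replacing the factors in \eqref{eq:joint} one at a
time, we see that corresponding joint cumulants differ by at most
\[
  2^{1-K}A^r\sum_\Pi|\Pi|!\le2^{1-K}A^rr^r .
\]
Both vanish unless the graph on $[r]$ that joins $l$ and $l'$ when $\alpha_l$ and
$\alpha_{l'}$ are equal or adjacent is connected. Choosing a spanning tree shows
that at most $\nu r^{r-2}D^{r-1}\le\nu(rD)^r$ tuples have this property. Hence
\[
  \sum_{r\le k}\frac{|\kappa_r(X^0)-\kappa_r(X^1)|}{r!}
  \le2^{1-K}\nu\sum_{r\le k}(erDA)^r\le2^{-K}\nu k^k\le\nu\,2^{-k}.
\]
By \eqref{eq:tail}, the terms with $r>k$ contribute at most $2\nu2^{-k}$. The
total is at most $3\nu2^{-k}\le3/N$.
\end{proof}

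\section{Warm-up: The Single Parameter Mallows Model}\label{sec:warmup}

For comparison, we record that with one block the central ranking is not needed.
The estimator uses only the Kendall distance between two samples. The proof is a
routine second moment computation, given in Appendix~\ref{app:warmup}.

\begin{proposition}\label{prop:one}
Let $d=1$, $m\ge2$ and $\phi\in[0,1-\gamma]$. There is an estimator from two samples
with $\E(\hat\phi-\phi)^2=O(\gamma^{-7}/m)$ for every $\pi_0$.
\end{proposition}

For $\gamma$ of order $\log^{-5}m$, the error is $\tilde O(m^{-1/2})$. In the next
section we see that with two blocks and the same $\gamma$ it is
$\Omega(\log^{-5}m)$.

\section{Estimating the Mallows Block Model}\label{sec:block}

\subsection{Lower Bound for Parameter Estimation}

In this subsection and the next, $m$ is a multiple of $4$ that exceeds a
sufficiently large absolute constant, and $\bC$ is the partition \eqref{eq:C}.

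\begin{theorem}\label{thm:main}
Let $\bB$ be a refinement of $\bC$ with $d$ blocks, let $0<\gamma\le1/4$, and let
\[
  n\le\frac1{\gamma^2\log^{10}m}.
\]
For every estimator $\hat\bphi$ there are $\pi_0$ and
$\bphi\in\{1-\gamma,1-2\gamma\}^d$ such that
\[
  \Prob_{\bpi\sim\cP^n_{\bphi,\pi_0,\bB}}
  \Big(\|\hat\bphi-\bphi\|_2\ge\frac{\gamma\sqrt d}2\Big)\ge0.45 .
\]
Moreover, $\pi_0$ can be chosen so that every alternative is within $O(\log^3m)$
places of its position in one fixed ranking.
\end{theorem}

Taking $\gamma=1/(\sqrt n\log^5m)$ gives a bound for every sample size.

\begin{corollary}\label{cor:rate}
For every refinement of $\bC$ with $d$ blocks and every $n\ge1$, any estimator has
error at least $\sqrt{d/n}/(2\log^5m)$ with probability at least $0.45$, for some
$\pi_0$ and $\bphi$.
\end{corollary}

The proof needs one fact about pairwise marginals. For nearby alternatives they are
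almost determined by the two rates and the approximate location. They need not be
close to $1/2$ when the rates differ.

\begin{lemma}\label{lem:marginal}
Let $\cP$ and $\cP'$ be generalized Mallows models on $m$ alternatives with all
rates in $[0,\beta]$. Let $a\ne b$ in $\cP$ and $a'\ne b'$ in $\cP'$ satisfy
$\beta_a=\beta_{a'}$ and $\beta_b=\beta_{b'}$. If their four central positions lie
among $\Delta$ consecutive positions, then
$|\cP(a\prec b)-\cP'(a'\prec b')|\le8\beta\Delta$.
\end{lemma}

\begin{proof}
Suppose that we swap two adjacent alternatives of the central ranking and let each
keep its rate. In \eqref{eq:weights} only the term of this pair changes, so each
weight changes by a factor in $[e^{-\beta},e^\beta]$. The distribution thus moves
by at most $1-e^{-2\beta}\le2\beta$ in total variation.

Let $j$ be the smallest of the four positions. At most $2\Delta$ swaps bring $a$ to
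position $j$ and $b$ to position $j+1$. By (F2), the probability of $a\prec b$ is
then a function of $j$, $\beta_a$ and $\beta_b$ alone. So $\cP(a\prec b)$ is within
$4\beta\Delta$ of this value, and the same holds for $\cP'(a'\prec b')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{The two mixtures.}
Let $N=m/2$, which is even, and take $\tau$ and $R$ from Theorem~\ref{thm:hide}.
Name the alternatives $u_i,v_i$ for $i\in[N]$. Every $u_i$ will have rate
$\beta_1=-\log(1-\gamma)$, and every $v_i$ will have rate
$\beta_2=-\log(1-2\gamma)$. Both are at most $\beta:=4\gamma$.

For $s\in\{0,1\}$, let the central ranking $\sigma_{\tau,s}$ put the couple
$\{u_i,v_i\}$ in positions $2\tau(i)-1$ and $2\tau(i)$, with $u_i$ first exactly
when $\tau(i)+s$ is odd. For every $\tau$, the alternatives $u_i$ fill $C_1$ if
$s=0$ and fill $C_2$ if $s=1$. The resulting distribution $\cP_{\tau,s}$ is
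therefore a block model for $\bB$ whose spread vector $\bphi^s$ does not depend on
$\tau$, and $\|\bphi^0-\bphi^1\|_2=\gamma\sqrt d$. Each alternative is within
$2R+1=O(\log^3m)$ places of its position in $\sigma_{\mathrm{id},0}$. Let
$\cQ_s=\E_\tau\cP_{\tau,s}^n$. By Le Cam's method it suffices to prove that
\begin{equation}\label{eq:goal}
  \TV(\cQ_0,\cQ_1)\le0.1 .
\end{equation}

\paragr{The likelihood.}
For samples $\bpi=(\pi_1,\dots,\pi_n)$ define the margins
\[
  M_{ab}=\#\{l:a\prec_{\pi_l}b\}-\#\{l:b\prec_{\pi_l}a\}=-M_{ba}.
\]
The number of samples with $b$ before $a$ is $(n-M_{ab})/2$, so \eqref{eq:model}
gives
\[
  \cP^n_{\tau,s}(\bpi)=c_s\exp\Big(\frac12\sum_{a\prec_{\sigma_{\tau,s}}b}\beta_bM_{ab}\Big),
  \qquad c_s=\prod_{j=1}^m\frac{\phi_{(j)}^{n(j-1)/2}}{Z_j(\phi_{(j)})^n}.
\]
The constant $c_s$ depends on neither $\tau$ nor $\bpi$. Put
\begin{align*}
  h_i&=-\tfrac14(\beta_1+\beta_2)M_{u_iv_i},\\
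  J_{ij}&=-\beta_1M_{u_iu_j}-\beta_2M_{v_iv_j}
          -\tfrac12(\beta_1+\beta_2)(M_{u_iv_j}-M_{u_jv_i}).
\end{align*}
The pair $\{u_i,v_i\}$ contributes
$\frac14(\beta_2-\beta_1)M_{u_iv_i}+h_i(-1)^{\tau(i)+s}$ to the exponent. For
$i<j$, the four pairs between couples $i$ and $j$ contribute a quantity that depends
only on $\bpi$, plus $J_{ij}\one\{\tau(i)>\tau(j)\}$. Hence, for a positive
function $w$ that does not depend on $\tau$ or $s$,
\begin{equation}\label{eq:lik}
  \cP^n_{\tau,s}(\bpi)=c_s\,w(\bpi)\exp\Big(\sum_{i<j}J_{ij}\one\{\tau(i)>\tau(j)\}
  +(-1)^s\sum_ih_i(-1)^{\tau(i)}\Big).
\end{equation}

\paragr{Summation by parts.}
The coefficients $h_i$ can be of order $n\gamma$, which is too large for
Theorem~\ref{thm:hide}. We pass to their differences. Let $\delta_i=h_i-h_{i+1}$
for $i<N$, let $\delta_N=0$, and let $\Sigma_i=\sum_{j\le i}(-1)^{\tau(j)}$. Since
$N$ is even, $\Sigma_N=0$, and so
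$\sum_ih_i(-1)^{\tau(i)}=\sum_i\delta_i\Sigma_i$. Comparing the sets
$\{\tau(1),\dots,\tau(i)\}$ and $\{1,\dots,\tau(i)\}$ gives
\[
  \Sigma_i=\frac{(-1)^{\tau(i)}-1}2
  +\sum_{j<i:\ \tau(j)>\tau(i)}(-1)^{\tau(j)}
  -\sum_{j>i:\ \tau(j)<\tau(i)}(-1)^{\tau(j)}.
\]
Every inversion $i<j$ of $\tau$ has $j\le i+2R$. With indices in $[N]$, define
\[
  H(x)=\frac12\sum_i\delta_i(-1)^{x_i}
  +\sum_{i<j\le i+2R}\one\{x_i>x_j\}
   \big(J_{ij}+\delta_j(-1)^{x_i}-\delta_i(-1)^{x_j}\big).
\]
The exponent in \eqref{eq:lik} equals $H(\tau+s)-(-1)^s(h_1-h_N)/2$. Averaging over
$\tau$, we obtain
\begin{equation}\label{eq:ratio}
  \log\frac{\cQ_0(\bpi)}{\cQ_1(\bpi)}
  =\log\frac{c_0}{c_1}-(h_1-h_N)+\log\E_\tau e^{H(\tau)}-\log\E_\tau e^{H(\tau+1)}.
\end{equation}

\paragr{Typical samples.}
Let $\Lambda=2\sqrt{6n\log m}+160n\beta R$, and let $\mu_i$ be the mean of
$M_{u_iv_i}$ under $\cP^n_{\mathrm{id},0}$. Let $\cG$ be the set of $\bpi$ with the
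following two properties.
\begin{enumerate}
\item[(a)] $|M_{ab}-M_{a'b'}|\le\Lambda$ whenever $a\ne b$, $a'\ne b'$, the names
$a,a'$ have the same letter ($u$ or $v$), the names $b,b'$ have the same letter,
and the four subscripts differ pairwise by at most $2R$.
\item[(b)] $|M_{u_iv_i}-\mu_i|\le\Lambda$ for $i\in\{1,N\}$.
\end{enumerate}
This set does not depend on $\tau$ or $s$. Fix $\tau$ and $s$. By Hoeffding's
inequality, with probability at least $1-1/m$ all margins are within
$\sqrt{6n\log m}$ of their means under $\cP^n_{\tau,s}$. In each comparison in (a)
or (b), the four central positions lie among $8R+2\le10R$ consecutive positions.
By Lemma~\ref{lem:marginal}, the two means then differ by at most $160n\beta R$. It
follows that $\cQ_s(\cG)\ge1-1/m$ for $s=0,1$.

Now fix $\bpi\in\cG$. Applying (a) with $(a',b')=(b,a)$ gives
$|M_{u_iu_j}|,|M_{v_iv_j}|\le\Lambda/2$ for $i<j\le i+2R$. Hence
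$|J_{ij}|\le2\beta\Lambda$ for these pairs, and also $|\delta_i|\le\beta\Lambda/2$.
So $H$ has the form required by Theorem~\ref{thm:hide}, with $A=3\beta\Lambda$.
Since $\gamma\sqrt n\le\log^{-5}m$,
\[
  AR^2=O\big(\gamma R^2\sqrt{n\log m}+n\gamma^2R^3\big)
      =O\Big(\frac{(\log\log m)^4}{\sqrt{\log m}}\Big),
\]
which tends to $0$ uniformly in $n$ and $\gamma$. By (b), $h_1-h_N$ is within
$\beta\Lambda$ of a constant. Theorem~\ref{thm:hide} and \eqref{eq:ratio} now give a
number $\lambda$, independent of $\bpi$, such that
\[
  \Big|\log\frac{\cQ_0(\bpi)}{\cQ_1(\bpi)}-\lambda\Big|\le\eta:=61AR^2+\frac3N
  \qquad\text{for all }\bpi\in\cG.
\]

\paragr{Conclusion.}
We do not need to compute $\lambda$. If $\lambda\ge0$, then
$\cQ_0\ge e^{-\eta}\cQ_1$ on $\cG$, so
\[
  \TV(\cQ_0,\cQ_1)\le1-e^{-\eta}\cQ_1(\cG)\le\eta+1/m .
\]
If $\lambda<0$, exchange the roles of $\cQ_0$ and $\cQ_1$. This proves
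\eqref{eq:goal} for large $m$.
\end{proof}

In this instance each named alternative has the same parameter under both
hypotheses. Revealing these values to the learner would not help, because what is
hidden is the block in which each value occurs. Nor does it help in general to
measure the error up to a permutation of the coordinates. If $C_1$ is split into
twice as many blocks as $C_2$, then $\bphi^0$ and $\bphi^1$ still differ in $d/3$
coordinates after sorting.

\citet{BFSZ19} also ask how many samples are needed to recover the block structure.
Without $\pi_0$, this is hard even when there are only two candidates and they are
uncorrelated. Let $8$ divide $m$, and obtain $\bC'$ from $\bC$ by exchanging the
two blocks on the first $m/2$ positions.

\begin{corollary}\label{cor:blocks}
Let $\bphi=(1-\gamma,1-2\gamma)$ be known, where $\gamma\le1/4$, and suppose that
the partition is $\bC$ or $\bC'$. If $n\le1/(\gamma^2\log^{10}m)$, every test errs
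with probability at least $0.45$ for one of the two partitions and some $\pi_0$.
\end{corollary}

\begin{proof}
Use the mixtures $\cQ_0$ and $\cQ_1$ on the first $m/2$ positions, and put fixed
alternatives in the remaining positions. These are inserted by the same random rule
under both hypotheses, which cannot increase the distance in \eqref{eq:goal}.
\end{proof}

With $\pi_0$ known, one sample decides between $\bC$ and $\bC'$ as soon as
$m\ge C/\gamma^2$. This follows by applying Lemma~\ref{lem:known} to the first
$m/2$ positions.

\subsection{Tight Sample Complexity}

\begin{theorem}\label{thm:tight}
Let $\bB$ be a refinement of $\bC$ with $d$ blocks, $m^\star\ge2$ and
$\max_i|B_i|\le10m^\star$. If $0<\gamma\le1/4$ and $0<\eps\le\gamma\sqrt d/8$, then
\[
  c\Big(\frac d{m^\star\eps^2}+\frac1{\gamma^2\log^{10}m}\Big)
  \le n^\star(\bB,\gamma,\eps)\le
  C\Big(\frac d{m^\star\eps^2}+\frac{\log m}{\gamma^2}\Big).
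\]
The upper bound holds for every $\eps>0$ and every partition with $m^\star\ge2$.
\end{theorem}

The second term of the lower bound is Theorem~\ref{thm:main}, and the first is
standard. The upper bound follows the two-stage plan of \citet{BFSZ19}. Because the
dependence on $\gamma$ differs from the one stated there, we prove it in full in
Appendix~\ref{app:tight}.

\subsection{Lower Bound for Constant Accuracy}

\begin{theorem}\label{thm:sqrt}
Let $m=3N$ be sufficiently large, and let
\[
  B_1=[N],\qquad B_2=\{N+1,N+3,\dots,3N-1\},\qquad B_3=\{N+2,N+4,\dots,3N\}.
\]
If $n\le c\sqrt m$, then for every estimator there are $\pi_0$ and
$\bphi\in\{(0,1,0),(0,0,1)\}$ such that $\|\hat\bphi-\bphi\|_2>1/2$ with
probability at least $0.45$.
\end{theorem}

The intuition is that an alternative with parameter $1$ is inserted uniformly, so
$n$ samples locate it only to within about $m/n$ positions. The two hypotheses move
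each such alternative by one position. Averaging over all of them detects this move
only when $m/n$ falls below $\sqrt m$. The proof is in Appendix~\ref{app:sqrt}.

\begin{thebibliography}{99}

\bibitem[Alimohammadi and Asgari(2025)]{AA25}
Y.~Alimohammadi and K.~Asgari.
Mallows model with learned distance metrics: Sampling and maximum likelihood
estimation. arXiv:2507.08108, 2025.

\bibitem[Bandeira et~al.(2020)]{BNR20}
A.~S. Bandeira, J.~Niles-Weed, and P.~Rigollet.
Optimal rates of estimation for multi-reference alignment.
\emph{Mathematical Statistics and Learning}, 2, 2020. arXiv:1702.08546.

\bibitem[Barvinok(2016)]{Bar16}
A.~Barvinok. \emph{Combinatorics and Complexity of Partition Functions}.
Springer, 2016.

\bibitem[Busa-Fekete et~al.(2019)]{BFSZ19}
R.~Busa-Fekete, D.~Fotakis, B.~Sz\"or\'enyi, and M.~Zampetakis.
Optimal learning of Mallows block model. In \emph{COLT}, 2019. arXiv:1906.01009.

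\bibitem[Busa-Fekete et~al.(2021)]{BFZ21}
R.~Busa-Fekete, D.~Fotakis, and M.~Zampetakis.
Private and non-private uniformity testing for ranking data.
In \emph{NeurIPS}, 2021.

\bibitem[Caragiannis et~al.(2016)]{CPS16}
I.~Caragiannis, A.~D. Procaccia, and N.~Shah.
When do noisy votes reveal the truth?
\emph{ACM Transactions on Economics and Computation}, 4(3), 2016.

\bibitem[Doignon et~al.(2004)]{DPR04}
J.-P. Doignon, A.~Peke\v{c}, and M.~Regenwetter.
The repeated insertion model for rankings: Missing link between two subset choice
models. \emph{Psychometrika}, 69, 2004.

\bibitem[Even et~al.(2025)]{EGV25}
B.~Even, C.~Giraud, and N.~Verzelen.
Computational barriers for permutation-based problems, and cumulants of weakly
dependent random variables. arXiv:2507.07946, 2025.

\bibitem[F\'eray et~al.(2016)]{FMN16}
V.~F\'eray, P.-L. M\'eliot, and A.~Nikeghbali.
\emph{Mod-$\phi$ Convergence: Normality Zones and Precise Deviations}.
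Springer, 2016.

\bibitem[Fligner and Verducci(1986)]{FV86}
M.~A. Fligner and J.~S. Verducci. Distance based ranking models.
\emph{Journal of the Royal Statistical Society, Series B}, 48, 1986.

\bibitem[Klatt et~al.(2020)]{KKT20}
M.~A. Klatt, J.~Kim, and S.~Torquato.
Cloaking the underlying long-range order of randomly perturbed lattices.
\emph{Physical Review E}, 101, 2020.

\bibitem[Lepski et~al.(1999)]{LNS99}
O.~Lepski, A.~Nemirovski, and V.~Spokoiny.
On estimation of the $L_r$ norm of a regression function.
\emph{Probability Theory and Related Fields}, 113, 1999.

\bibitem[Mallows(1957)]{Mal57}
C.~L. Mallows. Non-null ranking models. I. \emph{Biometrika}, 44, 1957.

\bibitem[Mao and Wu(2022)]{MW22}
C.~Mao and Y.~Wu.
Learning mixtures of permutations: Groups of pairwise comparisons and combinatorial
method of moments. \emph{Annals of Statistics}, 50, 2022. arXiv:2009.06784.

\bibitem[Mukherjee(2016)]{Muk16}
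S.~Mukherjee. Estimation in exponential families on permutations.
\emph{Annals of Statistics}, 44, 2016.

\bibitem[Neyman and Scott(1948)]{NS48}
J.~Neyman and E.~L. Scott.
Consistent estimates based on partially consistent observations.
\emph{Econometrica}, 16, 1948.

\bibitem[Tang(2019)]{Tang19}
W.~Tang. Mallows ranking models: Maximum likelihood estimate and regeneration.
In \emph{ICML}, 2019. arXiv:1808.08507.

\bibitem[Yu(1997)]{Yu97}
B.~Yu. Assouad, Fano, and Le Cam. In \emph{Festschrift for Lucien Le Cam}.
Springer, 1997.

\end{thebibliography}

\appendix

\section{Omitted Proof of Section~\ref{sec:warmup}}\label{app:warmup}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
By the formula of \citet{Mal57}, two alternatives at central distance $\ell$ are
inverted with probability
\[
  p_\ell=\frac{\ell\phi^\ell}{1-\phi^\ell}-\frac{(\ell+1)\phi^{\ell+1}}{1-\phi^{\ell+1}}
  =-\int_\ell^{\ell+1}g'(\beta y)\,dy,
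\]
where $\phi=e^{-\beta}$ and $g(x)=x/(e^x-1)$. The function $g$ is convex and
decreasing, with $g'(0)=-1/2$. So $p_\ell\le1/2$, and $p_\ell$ increases with
$\phi$. Also $p_\ell\le\ell(1-\gamma)^\ell/\gamma$.

Let $X$ be the number of pairs on which the two samples disagree. Then
$\E X=\sum_\ell2(m-\ell)p_\ell(1-p_\ell)$, and every term increases with $\phi$.
The first term is $2(m-1)\phi/(1+\phi)^2$, so the derivative of $\E X$ is at least
$(m-1)\gamma/4$ on $[0,1-\gamma]$.

By (F2), the disagreement indicators of two pairs are independent if the pairs span
disjoint intervals of central positions. Otherwise, for pairs at distances $\ell$
and $\ell'$, their covariance is at most $2\sqrt{p_\ell p_{\ell'}}$. Hence
\[
  \mathrm{Var}(X)\le\sum_{\ell,\ell'\ge1}2m(\ell+\ell'+1)\sqrt{p_\ell p_{\ell'}}
  =O(m\gamma^{-5}).
\]
Clip $X$ to the range of the map $\phi\mapsto\E X$ on $[0,1-\gamma]$ and invert this
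map. The mean squared error is $O(m\gamma^{-5}/(m\gamma)^2)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

The first lemma is the known-center bound of \citet{BFSZ19} in mean square form.

\begin{lemma}\label{lem:known}
If $\pi_0$ is known and $m^\star\ge2$, there is an estimator with
$\E\|\hat\bphi-\bphi\|_2^2\le8d/(nm^\star)$ for all $\bphi\in[0,1]^d$.
\end{lemma}

\begin{proof}
Let $j\ge2$. The coefficients of $Z_j^2$ are $1,2,\dots,j,\dots,2,1$. On $[0,1]$,
the first $j-1$ terms sum to $Z_j'$, the last $j-1$ sum to at most $Z_j'$, and the
middle term is at most $2Z_j'$. So $\Prob(V_j=0)=1/Z_j(\phi)$ has derivative at most
$-1/4$. The samples provide at least $nm^\star/2$ independent variables $V_j$ with
$j\in B_i\setminus\{1\}$. The fraction of zeros among them has variance at most
$1/(2nm^\star)$, and its mean has derivative at most $-1/4$ in $\phi_i$. Clipping
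and inverting gives $\E(\hat\phi_i-\phi_i)^2\le8/(nm^\star)$.
\end{proof}

\begin{lemma}\label{lem:center}
If all parameters of a generalized Mallows model are at most $1-\gamma$, then
$O(\gamma^{-2}\log m)$ samples determine $\pi_0$ with probability at least $5/6$.
\end{lemma}

\begin{proof}
We repeatedly identify and remove the last alternative of $\pi_0$. Let $S$ consist
of the first $j\ge2$ alternatives of $\pi_0$, and restrict all rankings to $S$. Let
$U_a$ be the number of alternatives after $a$. For distinct $a,b\in S$ and two
independent samples, let $x,x'$ be the numbers of alternatives of
$S\setminus\{a,b\}$ after $a$ in the two samples. Define $y,y'$ in the same way for
$b$, and put
\[
  \Gamma_{ab}=\Prob(a\text{ immediately precedes }b)
  +\Prob(x<y'<x'<y)+\Prob(y<x<y'<x').
\]
Say that $a$ \emph{passes with tolerance $\xi$} if there is $\psi\in[0,1-\gamma]$
such that
\begin{enumerate}
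\item[(i)] the distribution function of $U_a$ is everywhere within $\xi$ of that of
$\TG(\psi,j-1)$, and
\item[(ii)] $\Gamma_{ab}\le\psi\Gamma_{ba}+\xi$ for all $b\ne a$.
\end{enumerate}

\noindent\textbf{The last alternative passes.}
From now on let $b$ be the last alternative of $S$ in $\pi_0$, let $\phi$ be its
parameter, and let $q$ be the mass function of $\TG(\phi,j-1)$. Let $a\ne b$. By
(F1), $U_b\sim q$ is independent of $x$. The alternative $a$ immediately precedes
$b$ when $U_b=x$, and immediately follows it when $U_b=x+1$. The probability of the
second event is $\phi$ times that of the first. For distinct
$t,t'\in\{0,\dots,j-2\}$,
\[
  \Prob(x=t,\,y=t')=\Prob(x=t)\,q(t')\,\phi^{\one\{t'>t\}}.
\]
On each of the last two events in $\Gamma_{ab}$, exchanging the values of $y$ and
$y'$ raises $\one\{y>x\}+\one\{y'>x'\}$ by one, and so multiplies the probability by
$\phi$. The resulting events are $\{x<y<x'<y'\}$ and $\{y'<x<y<x'\}$. Up to the
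order of the two samples, these are the events in $\Gamma_{ba}$. Hence
\begin{equation}\label{eq:gamma}
  \Gamma_{ba}=\phi\,\Gamma_{ab},
\end{equation}
and $b$ passes with tolerance $0$.

\paragr{No other alternative passes.}
Suppose that $a\ne b$ passes with parameter $\psi$ and tolerance $\xi\le\gamma/2$.
By (ii) and \eqref{eq:gamma}, $(1-\phi\psi)\Gamma_{ab}\le\xi$. Define the scales
$L_a=\min\{j,1/(1-\psi)\}$ and $L_b=\min\{j,1/(1-\phi)\}$. Let $L$ be the smaller
and $L'$ the larger, so that $L'\le1/\gamma$ and $\xi\le1/(2L')$. Since
$Z_j(\psi)\le L_a$ and $\psi^t\ge1-t/L_a$, the law $\TG(\psi,j-1)$ gives mass at
least $1/L_a$ to $0$ and at least $1/(2L_a)$ to every integer in $[0,L_a/2]$. The
same holds for $q$ and $L_b$. We claim that
\begin{equation}\label{eq:overlap}
  \Gamma_{ab}\ge c_1L/L'
\end{equation}
for an absolute constant $c_1>0$.

If $L<100$, then
\[
  \Gamma_{ab}\ge\Prob(x=0)\,q(0)\ge\Prob(U_a=0)/L_b\ge1/(2LL'),
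\]
which is enough. If $L\ge100$, consider the intervals
\[
  I_1=[0,0.05L],\quad I_2=[0.1L,0.15L],\quad I_3=[0.2L,0.25L],\quad
  I_4=[0.3L',0.5L'].
\]
They are at distance at least $5$ from each other. For the one of $a,b$ with scale
$L$, the variable $U$ lies in each of $I_1,I_3$ with probability $\Omega(1)$. For
the other, it lies in $I_2$ with probability $\Omega(L/L')$ and in $I_4$ with
probability $\Omega(1)$. Here we use (i) for $a$. Now $|x-U_a|\le1$,
$|y-U_b|\le1$, and $x$ is independent of $U_b$ in each sample. Thus
$\Prob(x<y'<x'<y)=\Omega(L/L')$ if $L_a\le L_b$, and
$\Prob(y<x<y'<x')=\Omega(L/L')$ otherwise. This proves \eqref{eq:overlap}.

If $L=j$, then $L'=j$ and $1-\phi\psi\ge\gamma$. Otherwise
$L=1/(1-\min\{\phi,\psi\})$, so $(1-\phi\psi)L\ge1$. In both cases
$(1-\phi\psi)L/L'\ge\gamma$, and hence $\xi\ge c_1\gamma$. So only $b$ passes with
tolerance $\xi_0=\min\{c_1,1\}\gamma/2$.

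\paragr{Sampling.}
Over the $m-1$ prefixes $S$ of $\pi_0$, conditions (i) and (ii) involve $O(m^3)$
quantities. Split the samples into disjoint pairs. By Hoeffding's inequality,
$O(\gamma^{-2}\log m)$ samples estimate all these quantities within $\xi_0/4$ with
probability at least $5/6$. On this event, at every stage the last alternative is
the only one that passes the empirical test with tolerance $\xi_0/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
For the upper bound, recover $\pi_0$ by Lemma~\ref{lem:center}. Then apply
Lemma~\ref{lem:known} and Markov's inequality to
$\lceil48d/(m^\star\eps^2)\rceil$ further samples.

Theorem~\ref{thm:main} gives $n^\star>1/(\gamma^2\log^{10}m)$, because
$\eps<\gamma\sqrt d/2$. For the other term, fix $\pi_0$, put
$\Delta=8\eps/\sqrt d\le1/4$, and let $\bphi$ range over $\{1/4,1/4+\Delta\}^d$. An
estimate with error at most $\eps$ rounds to the wrong value in at most
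$4\eps^2/\Delta^2=d/16$ coordinates. So a successful estimator gets at most
$d/3+d/16<0.4d$ coordinates wrong in expectation. By Assouad's lemma \citep{Yu97},
some two vectors that differ in one coordinate have $n$-sample laws at total
variation distance at least $0.2$. On the other hand, for parameters in
$[1/4,1/2]$ the truncated geometric distributions have variance $O(1)$, and the two
natural parameters differ by at most $4\Delta$. The KL-divergence between the two
laws is therefore $O(n\Delta^2\max_i|B_i|)$. Pinsker's inequality gives
$n=\Omega(d/(m^\star\eps^2))$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sqrt}}\label{app:sqrt}

There are $2N$ \emph{rigid} alternatives $z_1,\dots,z_N,f_1,\dots,f_N$, with
parameter $0$, and $N$ \emph{free} alternatives, with parameter $1$. Let
$g_1,\dots,g_N$ be a uniformly random enumeration of the free alternatives. The
central ranking is
\begin{align*}
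  s=0:&\quad z_1,\dots,z_N,\ g_1,f_1,\ g_2,f_2,\ \dots,\ g_N,f_N,
       &&\bphi^0=(0,1,0),\\
  s=1:&\quad z_1,\dots,z_N,\ f_1,g_1,\ f_2,g_2,\ \dots,\ f_N,g_N,
       &&\bphi^1=(0,0,1).
\end{align*}
Given the enumeration, each sample is uniform over the rankings in which the rigid
alternatives appear in order and $g_i$ precedes $f_{i+s}$ whenever $i+s\le N$. Let
$\cQ_s$ be the law of $n$ samples, averaged over the enumeration. We bound
$\KL(\cQ_0\|\cQ_1)$ by the chain rule.

\paragr{Uncovering the samples.}
We proceed in stages $t=N,N-1,\dots,1$. In stage $t$ we take the samples in turn,
and uncover the hidden entries of each from right to left, one per step, until $f_t$
appears. Call $g_i$ \emph{eligible} in stage $t$ if $i+s>t$. There are $N-t+s$
eligible alternatives, and they include every free alternative seen so far in any
sample.

Consider a step of stage $t$. Let $h$ be the number of hidden entries of the current
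sample, so $N\le h\le3N$. Let $r$ be $N-t$ minus the number of distinct free
alternatives seen so far. Both numbers are determined by the history, and $r\ge0$
under $\cQ_0$. Given the enumeration, the hidden eligible alternatives are subject to
no remaining constraint, so each comes next with probability $1/h$. There are
$N+2t-s$ other hidden alternatives, and $f_t$ must be the last of them. Given only
the history, exactly $r+s$ unseen free alternatives are eligible, and the unseen
ones are exchangeable. So under $\cQ_s$ the next entry is
\begin{itemize}
\item a given free alternative that has been seen but is hidden in this sample, with
probability $1/h$;
\item a uniformly random unseen free alternative, with probability $(r+s)/h$;
\item $f_t$, with probability $(N+2t-s)/h$.
\end{itemize}
The KL-divergence of this step is at most the $\chi^2$-divergence, which is
\[
  \frac1{h(r+1)}+\frac1{h(N+2t-1)}\le\frac2{N(r+1)}.
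\]
After stage $1$ all hidden free alternatives are unconstrained, so the remaining
entries have the same conditional law under both hypotheses.

Let $T_t$ be the number of steps of stage $t$, and let $r_t$ be the value of $r$ at
its end. Since $r$ does not increase within a stage,
\begin{equation}\label{eq:chain}
  \KL(\cQ_0\|\cQ_1)\le\frac2N\sum_{t=1}^N\E\frac{T_t}{1+r_t},
\end{equation}
where expectations are under $\cQ_0$.

\paragr{Bounding the sum.}
Each step uncovers $f_t$ with conditional probability at least $1/3$. So $T_t$ is
stochastically dominated by a sum of $n$ geometric variables of mean $3$, and
$\E T_t^2\le15n^2$.

The number $r_t$ counts the $i\ge1$ for which $g_{t+i}$ precedes $f_t$ in all
samples. Generate the samples by insertion. The alternative $f_t$ is inserted at the
end. When $g_{t+i}$ is inserted, at most $2i$ of the at least $N$ equally likely
slots lie after $f_t$. Whatever the earlier insertions were, $g_{t+i}$ therefore
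lands before $f_t$ in all samples with probability at least $1-2in/N$. It follows
that $r_t$ stochastically dominates $X\sim\mathrm{Bin}(w_t,1/2)$, where
$w_t=\min\{\lfloor N/(4n)\rfloor,N-t\}$. Hence
\[
  \E\frac1{(1+r_t)^2}\le\E\frac2{(1+X)(2+X)}\le\frac8{(1+w_t)^2}.
\]
By the Cauchy--Schwarz inequality, the $t$-th expectation in \eqref{eq:chain} is at
most $11n/(1+w_t)$. Also $\sum_t1/(1+w_t)\le4n+1+\log N$. We conclude that
\[
  \KL(\cQ_0\|\cQ_1)\le\frac{22n\,(4n+1+\log N)}N .
\]
For $n\le c\sqrt m$ with $c$ small, this is at most $0.02$, and Pinsker's inequality
gives $\TV(\cQ_0,\cQ_1)\le0.1$. Since $\|\bphi^0-\bphi^1\|_2=\sqrt2$, Le Cam's method
completes the proof. \qed

\end{document}
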